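\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ODC}{\textnormal{\texttt{ODC}}\xspace}
\newcommand{\UCBODC}{\textnormal{\texttt{UCB-ODC}}\xspace}
\newcommand{\AAEODC}{\textnormal{\texttt{AAE-ODC}}\xspace}
\newcommand{\CI}{\mathtt{CI}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Proof for Asynchronous Multi-Agent Bandits\\
with On-Demand Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the group regret theorem of \citet{chen2023} for \ODC, a
protocol through which bandit agents with arbitrary pull times share their
observations. We give one short proof that covers both of their algorithms,
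\UCBODC and \AAEODC, with the original parameters and constants and for every
positive nondecreasing threshold function. The protocol is handled by a single
deterministic lemma, proved without case analysis: an agent that makes a
threshold's worth of new pulls lacks less than a threshold's worth of another
agent's old observations. The same lemma shows that, with bounded thresholds,
the additive cost of buffering is linear in the number of agents, where the
original bound is quadratic.
\end{abstract}

\section{INTRODUCTION}

Learners that face a common decision problem, such as servers choosing among the
same advertisements, seldom act at the same pace. They gain from pooling their
observations, but a busy learner wastes messages if it reports every reward to an
idle one. The On-Demand Communication (\ODC) protocol of \citet{chen2023} avoids
this waste: an agent that has written to another stores its new observations
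until it hears back. Their main theorem states that \texttt{UCB} and active arm
elimination (\texttt{AAE}), run over this protocol, have the regret of one learner
making all the pulls, up to an additive term controlled by the protocol's buffer
thresholds.

The obstacle in proving this is that the thresholds do not bound the buffers. An
agent that is waiting for an answer can accumulate any number of unsent
observations. The original proof therefore examines the state of the protocol at
the moment when the group has sampled an arm often enough. It divides the other
agents into three classes, according to their demand flags and buffer sizes,
charges compensating pulls to each class, and adds up the charges. This is done
once for each algorithm.

\paragraph{Contributions.}
We prove the theorem (Theorem~\ref{thm:main}) without this classification.
Suppose that, at some slot, the threshold for messages from agent $j'$ to agent
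$j$ is $\theta$. Whatever the state of the protocol,
\begin{quote}
after $\theta$ more pulls, $j$ lacks fewer than $\theta$ of the observations that
$j'$ had made by that slot.
\end{quote}
Let $\Theta$ be the sum of these thresholds over $j'$. After $\Theta$ more pulls
of an arm, $j$ has gained $\Theta$ new observations of it and lacks at most
$\Theta$ old ones. It thus holds at least as many as the whole group had. If that
number was enough to reject the arm, $j$ stops pulling it. Together with a
standard confidence bound, this is the entire proof, for both algorithms.
Applying the same statement at a later slot reduces the additive term for
thresholds bounded by $a$ from order $M^2a$ to $2Ma$ pulls per arm, where $M$ is
the number of agents (Theorem~\ref{thm:bounded}).

\paragraph{Prior Work.}
The protocol, the algorithms and Theorem~\ref{thm:main} are due to
\citet{chen2023}, who built on the asynchronous models of
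\citet{yang2021,yang2022}. Theirs is the only earlier proof that we know. We keep
two of their ideas: cutting the run when the group's count of an arm passes a
critical level, and using an agent's own pulls to force a reply. Our comparison of
message counters uses the count behind their communication bound. The confidence
calculations go back to \citet{auer2002} and \citet{evendar2006}. Counting the
missing observations at the last pull of an arm appears in the delayed feedback
analysis of \citet[Lemma~5]{joulani2013}. Their penalty is the largest number of
outstanding observations, which the thresholds of \ODC do not control. Finally,
\citet{he2022} point out that asynchronous sharing can invalidate the usual
concentration arguments. That difficulty is absent here, because the timing of
\ODC ignores the rewards.

\section{ASYNCHRONOUS MULTI-AGENT BANDITS}\label{sec:model}

There are $M$ agents and $K$ arms. Every pull of arm $i$ returns a fresh,
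independent Bernoulli reward with mean $\mu(i)$. Fix an arm $i^*$ of largest mean,
put $\Delta_i=\mu(i^*)-\mu(i)$, and call $i$ \emph{suboptimal} if $\Delta_i>0$.

Time consists of slots $1,\dots,T$. Each agent has a set of decision slots, in
each of which it pulls one arm. These sets are fixed but arbitrary, and the agents
do not know them. In particular, an agent may be idle for any length of time. Let
$N$ be the total number of decisions. Within a slot the pulls come first. All
messages, including replies, are then delivered and processed before the next
slot.

Let $n^t(i)$ be the number of pulls of arm $i$ by all agents in slots $1,\dots,t$.
The expected group regret is
\[
  \E[R]=\sum_{i}\Delta_i\,\E[n^T(i)].
\]
We write $\hat n_j^t(i)$ for the number of observations of $i$, its own or
received, that agent $j$ holds at the start of slot $t$, and $\hat\mu_j^t(i)$ for
their mean.

\section{ALGORITHMS}\label{sec:algorithms}

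This section restates Algorithms 1--3 of \citet{chen2023}: the protocol in
\S\ref{sec:odc} and the two sampling rules in \S\ref{sec:rules}.

\subsection{\ODC: The Communication Rule}\label{sec:odc}

Let $f$ be a positive nondecreasing function on the positive integers. For every
other agent $j'$, agent $j$ keeps a \emph{buffer} of its own observations that it
has not yet sent to $j'$. The counter $c^{j\to j'}$ is one plus the number of
messages that $j$ has sent to $j'$, and $c_t^{j\to j'}$ is its value at the end of
slot $t$. The buffer is \emph{full} if it holds at least $f(c^{j\to j'})$
observations, counted over all arms. Agent $j$ is \emph{waiting} for $j'$ from the
moment it sends $j'$ a message until it next receives one from $j'$. The protocol
has one rule:
\begin{quote}
$j$ sends its whole buffer to $j'$ as soon as that buffer is full and $j$ is not
waiting for $j'$.
\end{quote}
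A message carries the count and the reward sum for each arm. In the original
pseudocode, waiting is recorded by the flag
$E^{j\to j'}=\texttt{False}$.\footnote{The branch of the pseudocode that replies to
an incoming message does not assign the flag. The flag is already \texttt{False}
there, since a full buffer with flag \texttt{True} would have been sent at the
pull that filled it.}

\subsection{\UCBODC and \AAEODC: The Sampling Rules}\label{sec:rules}

Both algorithms use the confidence intervals $\hat\mu_j^t(i)\pm\CI_j^t(i)$, where
\begin{equation}\label{eq:ci}
  \CI_j^t(i)=\sqrt{\frac{\alpha\log(1/\delta)}{2\,\hat n_j^t(i)}}
\end{equation}
and $\alpha,\delta$ are parameters. The interval of an arm with no observations is
the whole real line.

Under \UCBODC, an agent pulls an arm whose interval has the highest upper end.

Under \AAEODC, all arms start as \emph{candidates}. At a decision slot, an agent
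first deletes each candidate whose interval lies strictly below that of some other
arm, unless it is the only candidate left. It then pulls a remaining candidate of
which it holds the fewest observations. Deletions are announced to all agents, and
these announcements affect neither counters nor waiting. An agent stops sharing
observations when only one candidate is left.

We call a slot \emph{regular} if no agent has stopped sharing in an earlier slot.
Under \UCBODC every slot is regular.

\section{ANALYSIS OF REGRET}\label{sec:analysis}

We take $\alpha\ge3$. The parameter $\delta$ and the critical level $L_i$ of a
suboptimal arm $i$ are
\begin{equation}\label{eq:parameters}
\begin{aligned}
 &\text{(a) for \UCBODC:} &\quad \delta&=1/N,
     &\quad L_i&=2\alpha\log N/\Delta_i^2;\\
 &\text{(b) for \AAEODC:} &\quad \delta&=1/N^2,
     &\quad L_i&=16\alpha\log N/\Delta_i^2.
\end{aligned}
\end{equation}
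Let $\tau_i$ be the first slot with $n^{\tau_i}(i)>L_i$, and define
\[
  F_i^j=\min\Big\{\sum_{j'\ne j}f\big(c_{\tau_i}^{j'\to j}\big),\;L_i\Big\}.
\]
If there is no such slot, set $F_i^j=0$.

\begin{theorem}[Group Regret under \ODC; \citealp{chen2023}]\label{thm:main}
Let $f$ be positive and nondecreasing, and let $\alpha\ge3$. In both cases of
\eqref{eq:parameters}, with probability at least $1-K/N$, every suboptimal arm $i$
satisfies
\begin{equation}\label{eq:pulls}
  n^T(i)\le L_i+2M+\sum_{j=1}^M F_i^j .
\end{equation}
Moreover,
\begin{equation}\label{eq:regret}
  \E[R]\le 3KM+\sum_{i:\Delta_i>0}
  \Big(L_i\Delta_i+\sum_{j=1}^M\E[F_i^j]\,\Delta_i\Big).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, shows that agent $j$ pulls arm $i$ at most
$F_i^j+1$ times after slot $\tau_i$.

\begin{remark}[Agreement with the original statement]
The term $L_i\Delta_i$ equals $2\alpha\log N/\Delta_i$ in case (a) and
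$16\alpha\log N/\Delta_i$ in case (b). So \eqref{eq:regret} gives both parts of
Theorem~1 of \citet{chen2023}, who write $G_i^j$ for $F_i^j$ in case (b). These
variables are random, and the original statement displays them without an
expectation. We therefore give both the bound for their realized values and the
bound in expectation. The original also takes the existence of $\tau_i$ for
granted. Our convention $F_i^j=0$ gives the smallest right-hand side when $\tau_i$
does not exist.
\end{remark}

\begin{remark}[Comparison with the original proof]
Besides dropping the three classes of agents and the second pass for \AAEODC, the
proof replaces the accounting of Type-I and Type-II decisions by one good event.
This also covers the lasting cost of deleting $i^*$ by mistake. The original
argument asserts a two-sided invariant linking flags and counters. We need only
that an agent that is not waiting has received at least as many messages as it has
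sent. Messages that cross within a slot need no separate treatment.
\end{remark}

For the constant threshold $f\equiv a$, the sum $\sum_jF_i^j$ can be as large as
$M(M-1)a$. Cutting the run slightly later than $\tau_i$ removes one factor of $M$.

\begin{theorem}[Group Regret with Bounded Thresholds]\label{thm:bounded}
In the setting of Theorem~\ref{thm:main}, suppose that $f\le a$ for an integer
$a$. Then
\[
  \E[R]\le K+\sum_{i:\Delta_i>0}(L_i+2Ma)\,\Delta_i .
\]
\end{theorem}

The proof is in Appendix~\ref{app:bounded}.

\section{CONCLUSION AND FUTURE DIRECTION}

The regret guarantee of \ODC follows from one property of a pair of agents: each
catches up with the other within a threshold's worth of its own pulls. The
counting argument applies to any sampling rule that abandons a suboptimal arm once
it holds enough observations of it.

Our concentration step relies on the decision slots being fixed. Schedules that
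are random but independent of the rewards are covered by conditioning. A schedule
that reacts to the rewards can influence which observations get delivered, and it
would be interesting to know what guarantee survives in that case.

\appendix

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

We use two lemmas, one about the protocol and one about the sampling rules.

\begin{lemma}[Catching up]\label{lem:catch}
Let $j\ne j'$ be agents, let $s<t$ be slots with $t$ regular, and put
$\theta=f(c_s^{j'\to j})$. Suppose that $j$ makes at least $\theta$ pulls strictly
between $s$ and $t$. Then, at the start of slot $t$, agent $j$ lacks fewer than
$\theta$ of the observations that $j'$ made in slots $1,\dots,s$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:catch}]
We consider only messages between $j$ and $j'$. Suppose that $j$ lacks at least
$\theta$ of these observations. They stay in the buffer of $j'$ from the end of
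slot $s$ to the start of slot $t$. Throughout this period $j'$ sends nothing
although its buffer is full, so it is waiting. That is, $j'$ sent a message by
slot $s$, and $j$ has sent nothing since receiving it.

At the start of slot $t$, therefore, $j$ is not waiting, and its buffer holds at
least $\theta$ observations. Each message that $j$ has sent began a wait, and each
of these waits was ended by a different message from $j'$. Hence
$c_{t-1}^{j\to j'}\le c_{t-1}^{j'\to j}=c_s^{j'\to j}$, and the threshold of $j$ is
at most $\theta$. So $j$ holds a full buffer without waiting, which the protocol
forbids.
\end{proof}

The only outside result that we need is the inequality of \citet{hoeffding1963}:
the average of $m$ i.i.d.\ variables in $[0,1]$ differs from their mean by more
than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

\begin{lemma}[Rejecting an arm]\label{lem:reject}
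With probability at least $1-K/N$ the following holds. Whenever an agent $j$ pulls
a suboptimal arm $i$ in a slot $t$, that slot is regular and
$\hat n_j^t(i)\le L_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
Let $\mathcal G$ be the event that, at every decision in a regular slot, all
intervals of the deciding agent contain the true means. Fix a decision $(j,t)$ and
an arm $i$. The rule of \ODC looks at neither arms nor rewards. So, if $t$ is
regular, the observations held by $j$ come from a nonrandom set $S$ of earlier
decisions.

We use the standard reward-stack device \citep{lattimore2020}. As $S$ is fixed,
the law of the run is unchanged if the pulls of $i$ that belong to $S$ take their
rewards, in chronological order, from a separate i.i.d.\ Bernoulli$(\mu(i))$
sequence. The observations of $i$ held by $j$ are then the first $m$ terms of that
sequence, for some $m\le|S|$. By Hoeffding's inequality and a union bound over
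$m$, the probability that $t$ is regular and the interval misses $\mu(i)$ is at
most $2|S|\delta^\alpha$. The sizes $|S|$ sum to at most $\binom N2$ over all
decisions, so
\[
  \mathbb P(\mathcal G^c)\le KN^2\delta^\alpha\le K/N .
\]

Now assume $\mathcal G$. Then \AAEODC cannot delete $i^*$ in a regular slot. If
sharing ever stops, $i^*$ is therefore the only candidate from the next slot on.
Thus, under either algorithm, a suboptimal arm $i$ is pulled only in regular slots.
Consider such a pull, omit the indices $j,t$, and assume $\hat n(i)>0$, since
otherwise there is nothing to prove.
\begin{itemize}
\item[(a)] \UCBODC preferred $i$ to $i^*$, so
\[
  \mu(i)+2\CI(i)\ge\hat\mu(i)+\CI(i)\ge\hat\mu(i^*)+\CI(i^*)\ge\mu(i^*).
\]
\item[(b)] \AAEODC kept $i$ and chose it over the candidate $i^*$, so
$\CI(i^*)\le\CI(i)$ and
\[
  \mu(i)+2\CI(i)\ge\hat\mu(i)+\CI(i)\ge\hat\mu(i^*)-\CI(i^*)\ge\mu(i^*)-2\CI(i).
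\]
\end{itemize}
Hence $\Delta_i\le2\CI(i)$ in case (a) and $\Delta_i\le4\CI(i)$ in case (b). By
\eqref{eq:ci} and \eqref{eq:parameters}, each says that $\hat n(i)\le L_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:reject} and fix a suboptimal arm $i$. We may
assume that $\tau_i$ exists, since otherwise $n^T(i)\le L_i$. A slot contains at
most $M$ pulls, so $n^{\tau_i}(i)\le L_i+M$.

Suppose that agent $j$ pulls $i$ after $\tau_i$, for the last time in slot $t$.
Then $t$ is regular. Let $x$ be the number of its pulls of $i$ strictly between
$\tau_i$ and $t$, and put $\Theta=\sum_{j'\ne j}f(c_{\tau_i}^{j'\to j})$. If
$x\ge\Theta$, then Lemma~\ref{lem:catch} applies with $s=\tau_i$ to every
$j'\ne j$ and gives
\[
  \hat n_j^t(i)\;\ge\;\big(n^{\tau_i}(i)-\Theta\big)+x
  \;\ge\;n^{\tau_i}(i)\;>\;L_i ,
\]
contrary to Lemma~\ref{lem:reject}. So $x<\Theta$. Also
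$x\le\hat n_j^t(i)\le L_i$, and hence $x\le F_i^j$. Every agent $j$ thus pulls $i$
at most $F_i^j+1$ times after $\tau_i$, and summing over $j$ proves
\eqref{eq:pulls}.

Outside the event of Lemma~\ref{lem:reject} we use $\sum_i\Delta_in^T(i)\le N$,
which contributes at most $K$ to $\E[R]$. Since $\Delta_i\le1$, $F_i^j\ge0$ and
$K+2KM\le3KM$, the bound \eqref{eq:regret} follows.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:bounded}}\label{app:bounded}

Work on the event of Lemma~\ref{lem:reject} and fix a suboptimal arm $i$. We claim
that $n^T(i)\le L_i+2Ma$. Let $s$ be the first slot with
$n^s(i)>L_i+(M-1)(a-1)$. If there is none, the claim holds.

Suppose that an agent $j$ pulls $i$ in slot $t$, having already pulled it $a$
times after slot $s$. All thresholds are at most $a$, so by Lemma~\ref{lem:catch}
it lacks at most $a-1$ of each other agent's observations from slots $1,\dots,s$.
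Then $\hat n_j^t(i)\ge n^s(i)-(M-1)(a-1)>L_i$, contrary to
Lemma~\ref{lem:reject}. So each agent pulls $i$ at most $a$ times after slot $s$,
and
\[
  n^T(i)\le L_i+(M-1)(a-1)+M+Ma\le L_i+2Ma .
\]
As before, the complementary event contributes at most $K$ to $\E[R]$.\qed

\end{document}
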